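# Conjugate gradient rates for extrapolated coordinate descent, without an iteration matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of extrapolation rests on polynomials of a fixed, preferably symmetric, iteration matrix. No such matrix exists when coordinates are drawn at random or when the objective is not quadratic. We show that none is needed, provided that the extrapolation coefficients minimize the objective. On a quadratic whose Hessian has unit diagonal and eigenvalues $\lambda_i$, extrapolated randomized coordinate descent reaches relative accuracy $\varepsilon$ in
$$O\Big(\min_{0<s\le 1}\ \frac1{\sqrt s}\Big[\log\frac2\varepsilon+\sum_{\lambda_i<s}\log\frac s{\lambda_i}\Big]\Big)$$
epochs, without any parameter. It is thus accelerated and, like the conjugate gradient, pays only logarithmically for each small outlying eigenvalue. We prove a matching lower bound. Bounds of the same form hold globally for nonquadratic objectives, and with $1/s$ in place of $1/\sqrt s$ for sweeps in any order. The upper bounds all follow from one determinant inequality for convex minimization over nested subspaces.

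## 1 Introduction

Coordinate descent is a standard solver for least squares and generalized linear models. Its randomized version can be accelerated by inertia (Nesterov, 2012; Lee and Sidford, 2013). On a quadratic with unit diagonal and smallest eigenvalue $\lambda_1$, it then needs $O(\lambda_1^{-1/2}\log(1/\varepsilon))$ epochs. One small eigenvalue is enough to ruin this guarantee. In contrast, the conjugate gradient pays only a logarithmic price for each small outlier (Axelsson and Lindskog, 1986).

Bertrand and Massias (2021) applied Anderson extrapolation (Anderson, 1965) to coordinate descent. In their experiments it outperformed inertia, and in one case matched the conjugate gradient. Their proof of acceleration covers forward-backward sweeps on quadratics, and they ask for a finer spectral analysis of nonsymmetric sweeps. Other analyses of extrapolation also start from a fixed affine map, and reach nonlinear problems by local perturbation (Scieur et al., 2016; Bollapragada et al., 2018; Lerman and Zhang, 2026). This leaves a basic question: does the behavior of the conjugate gradient survive when there is no iteration matrix?

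We study the variant whose coefficients minimize the objective. The rule itself is not new. On quadratics it is the flexible conjugate gradient (Axelsson and Vassilevski, 1991; Notay, 2000), and it has been applied to Kaczmarz epochs (Rieger, 2023). When the preconditioner varies substantially, the classical guarantees are of steepest descent type, and a bound on the condition number alone gives nothing better (Knyazev and Lashuk, 2007). With exact gradients of a convex function, the rule is subspace optimization, which attains the accelerated worst-case rate (Nemirovski, 1982; Narkiss and Zibulevsky, 2005; Drori and Taylor, 2020). Kuruzov et al. (2026) study when it does so without the strong convexity parameter. To our knowledge, insensitivity to small eigenvalues has been proved neither for random steps nor for nonquadratic objectives.

In this work:

- We prove a global, accelerated bound with logarithmic dependence on small eigenvalues, for random steps on smooth strongly convex functions (Theorem 1).
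- We apply it to randomized coordinate descent (Proposition 2) and show that the result is sharp on quadratics (Proposition 3).
- We show that every method with sufficient decrease becomes insensitive to small outliers once extrapolated. This also gives a spectral bound for the usual offline Anderson extrapolation of cyclic sweeps (Proposition 4).
- We treat large outliers for gradient steps, and nonsmooth penalties for proximal gradient steps (Propositions 5 and 6).

**Notation.** For a symmetric matrix $M\succ0$, $\|x\|_M^2=x^\top Mx$. A convex function $f$ on $\mathbb R^p$ is *$G$-convex* if $f-\frac12\|\cdot\|_G^2$ is convex, and *$H$-smooth* if $\frac12\|\cdot\|_H^2-f$ is convex. Both matrices are always positive definite. For $C^2$ functions, the two conditions read $G\preceq\nabla^2f\preceq H$. We write $\Delta_k=f(x^{(k)})-\min f$. For a matrix $M$ with positive eigenvalues, counted with multiplicity,
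$$\Lambda_M(s)=\sum_{\lambda_i(M)<s}\log\frac{s}{\lambda_i(M)}.$$

## 2 Extrapolation by objective minimization

### 2.1 Background

A base method, for instance one epoch of coordinate descent, maps $x$ to a point $x-d$. The step $d$ may be random.

> **Algorithm 1 (full memory).** Start from $x^{(0)}$ and $V=\{0\}$. For $k=0,1,\dots$:
> 1. Compute a base step $d$ at $x^{(k)}$, and set $V\leftarrow V+\mathrm{span}(d)$.
> 2. Let $x^{(k+1)}$ minimize $f$ over $x^{(0)}+V$.

Thus $x^{(k+1)}$ is the best affine combination of $x^{(0)}$ and the past outputs of the base method. Bertrand and Massias use the objective to accept or reject an extrapolated point; here it also selects that point. A second version keeps only one vector per block of $K$ epochs.

> **Algorithm 2 (compressed memory).** Start from $x=x^{(0)}$ and $V=\{0\}$. Repeat:
> 1. Set $\bar x=x$ and $z=0$.
> 2. Do $K$ times: compute a base step $d$ at $x$; replace $x$ by the minimizer of $f$ over $\bar x+V+\mathrm{span}(x-\bar x,z,d)$; set $z\leftarrow z+d$.
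> 3. Set $V\leftarrow V+\mathrm{span}(x-\bar x)$.

In both cases $x^{(k)}$ is the iterate after $k$ base steps, and the minimizations are exact. The inner loop of Algorithm 2 adapts the method of Nemirovski (1982).

### 2.2 Acceleration of random steps

We require symmetry only on average.

**Assumption A.** There are a symmetric $P\succ0$ and $\nu\ge1$ such that $f$ is $P^{-1}$-smooth and, conditionally on the past, the base step at $x$ satisfies
$$\mathbb E\,d=P\nabla f(x),\qquad \mathbb E\|d\|_{P^{-1}}^2\le\nu\|\nabla f(x)\|_P^2 .$$

This is a preconditioned form of the strong growth condition, under which suitably tuned inertia is known to accelerate (Vaswani et al., 2019).

**Theorem 1.** *Let $f$ be $G$-convex and let Assumption A hold. Let $s\in(0,1]$ and let $K\ge22\nu/\sqrt s$ be an integer. Then Algorithm 1, and Algorithm 2 with block length $K$, satisfy for every $x^{(0)}$ and every $j\ge0$*
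$$\mathbb E\,\Delta_{jK}\le 2\,e^{2\Lambda_{PG}(s)}\Big(\frac9{10}\Big)^j\Delta_0 .$$

Algorithm 1 uses none of $G,P,\nu,s$, so it obeys the bound for the best $s$. It achieves $\mathbb E\Delta_k\le\varepsilon\Delta_0$ within
$$O\Big(\nu\min_{0<s\le1}s^{-1/2}\big[\log(2/\varepsilon)+\Lambda_{PG}(s)\big]\Big)\tag{1}$$
base steps. Algorithm 2 reaches this accuracy while storing $O(\log(2/\varepsilon)+\Lambda_{PG}(s))$ vectors.

Proofs are given in Appendices A and B. The idea is to compare $G$ with the matrix $B$ obtained by raising its small eigenvalues to $s$. The method progresses as though the curvature were $B$, except when the stored subspace acquires a direction on which $B$ and $G$ differ. Each such event increases a ratio of Gram determinants, and this ratio never exceeds $\det B/\det G$. Determinants are also used by Kaporin (1994) for the conjugate gradient, and by Byrd and Nocedal (1989) for quasi-Newton methods.

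### 2.3 Randomized coordinate descent

Let $f$ be $H$-smooth, and rescale the coordinates so that $H_{jj}=1$. A *random epoch* at $x$ starts from $d=0$ and performs $p$ times
$$d_j\leftarrow d_j+\big(\nabla f(x)-Hd\big)_j,\tag{2}$$
with independent uniform indices $j$. If $f$ is quadratic with Hessian $H$, this is ordinary randomized coordinate descent. In general it is coordinate descent on the quadratic upper model of $f$ at $x$.

**Proposition 2.** *Random epochs satisfy Assumption A with $\nu=8$ and $(I+H)^{-1}\preceq P\preceq H^{-1}$. If $f$ is also $\alpha H$-convex, then for $s\in(0,1]$ and $K\ge250/\sqrt{\alpha s}$, both algorithms satisfy*
$$\mathbb E\,\Delta_{jK}\le2\,e^{2\Lambda_H(s)}(9/10)^j\Delta_0 .$$

**Application to least squares.** Here $\alpha=1$. The choice $s=\lambda_1$ recovers the inertial rate, without knowledge of $\lambda_1$. If all but $r$ eigenvalues exceed a constant, then $O(r\log(1/\lambda_1)+\log(2/\varepsilon))$ epochs suffice. The dependence on $\lambda_1$ is then logarithmic instead of polynomial, although no eigenvector is computed.

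**Application to generalized linear models.** Let $f(x)=\sum_i\varphi_i(A_{i:}x)$, with $A$ of full column rank and $\alpha\le\varphi_i''\le1$. Proposition 2 applies with $H=A^\top A$, from any starting point. The lower bound on $\varphi_i''$ is needed only on an open interval containing the values of $A_{i:}x$ on the initial sublevel set. Indeed, extending the losses quadratically outside these intervals does not change the iterates. This covers logistic regression whenever a minimizer exists.

**Optimality.** Call *coordinate method* any procedure of the following kind. It starts at $0$ with no active index, and draws $p$ independent uniform indices per epoch. At each draw $j$, it evaluates $\nabla_jf$ at a point supported on the active indices, and $j$ becomes active if the value is nonzero. Its output is supported on the active indices. On quadratics, this class contains both algorithms above and inertial coordinate descent with uniform sampling.

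**Proposition 3.** *Let $s\le1/2$ and $0<\lambda_1<\dots<\lambda_r\le s/16$. Set $\ell=\sum_i\prod_{j\ne i}\lambda_j/|\lambda_j-\lambda_i|$, and let $0<\varepsilon\le\min(10^{-4},1/(12\ell^2))$. There is a quadratic whose Hessian $H$ has unit diagonal, and whose eigenvalues below $s$ are exactly the $\lambda_i$, with the following property. Every coordinate method run for at most*
$$\frac{\log(1/\varepsilon)+\Lambda_H(s)}{48\sqrt s}$$
*epochs has suboptimality greater than $\varepsilon\Delta_0$ with probability at least $1/2$.*

The restriction on $\varepsilon$ is mild for separated outliers: $\ell\le9$ if $\lambda_{i+1}\ge2\lambda_i$, and $\ell\le2r$ if $\lambda_i=i^2\lambda_1$.

### 2.4 Nonsymmetric and changing sweeps

Write $H=I+L+L^\top$, with $L$ strictly lower triangular. The pseudo-symmetric sweep of Bertrand and Massias performs (2) for $j=1,\dots,p$ and then backwards. It gives $d=P\nabla f(x)$ with
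$$P^{-1}=(I+L)(I+L^\top)=H+LL^\top\succeq H.$$
Theorem 1 therefore applies to it with $\nu=1$. One-directional sweeps have no symmetric mean, but sufficient decrease is enough to handle the outliers.

**Proposition 4.** *Let $f$ be differentiable and $G$-convex. Suppose that every base step satisfies $f(x-d)\le f(x)-\frac\gamma2\|\nabla f(x)\|^2$. Then for all $s>0$, Algorithm 1 satisfies*
$$\Delta_k\le2\,e^{2\Lambda_G(s)}(1+\gamma s/8)^{-k}\Delta_0 .$$
*In particular:*

1. *If $f$ is $H$-smooth with $H_{jj}=1$, the bound holds with $\gamma=(1+\sqrt{p\|H\|})^{-2}$ for sweeps of the updates $x_j\leftarrow x_j-\nabla_jf(x)$. The order may change arbitrarily between sweeps.*
2. *If moreover $f$ is quadratic with Hessian $H$ and the order is $1,\dots,p$, it holds with $G=H$ and $\gamma=\|I+L\|^{-2}$. The plain cyclic iterates $\hat x^{(i)}$, started at $x^{(0)}$, then satisfy*
$$\min_{\sum c_i=1}\Big\|\sum_{i=1}^{k+1}c_i(\hat x^{(i)}-\hat x^{(i-1)})\Big\|^2\le4\,e^{2\Lambda_H(s)}(1+\gamma s/8)^{-k}\Delta_0 .$$

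The last left-hand side is the quantity minimized by offline Anderson extrapolation. The bound involves neither the numerical range nor the eigenvectors of the iteration matrix.

### 2.5 Large eigenvalues and nonsmooth penalties

With gradient steps, outliers at both ends of the spectrum have a logarithmic cost, even for nonquadratic $f$.

**Proposition 5.** *Let $f$ be $G$-convex and $H$-smooth, and let $d=\nabla f(x)$. For all $s,S>0$ and $\varepsilon\in(0,1)$, Algorithm 1 achieves $\Delta_k\le\varepsilon\Delta_0$ within*
$$\sum_{\lambda_i(H)>S}\log_2\frac{\lambda_i(H)}S+\Big(1+4\sqrt{S/s}\Big)\Big\lceil5\log\frac2\varepsilon+10\Lambda_G(s)\Big\rceil$$
*steps.*

Next, let $F(x)=\frac12x^\top Hx+b^\top x+g(x)$, where $0\prec H\prec I$ and $g$ is proper, closed and convex. After scaling, this includes the elastic net and the Lasso with a design of full column rank. Consider the proximal gradient map and the forward-backward envelope (Patrinos and Bemporad, 2013):
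$$T(x)=\mathrm{prox}_g(x-Hx-b),\qquad f(x)=\min_y F(y)+\tfrac12\|y-x\|_{I-H}^2 .$$

**Proposition 6.** *Run either algorithm on this $f$, with $d=x-T(x)$. For $s\in(0,1]$ and $K\ge22/\sqrt s$,*
$$F(T(x^{(jK)}))-\min F\le2\,e^{2\Lambda_H(s)}(9/10)^j\big(F(x^{(0)})-\min F\big).$$

This bound is global and does not rely on support identification.

## 3 Discussion

**Parameter setting.** Algorithm 1 has no parameter. In Algorithm 2, the choice of $K$ determines which eigenvalues of $PG$ count as outliers, namely those below $(22\nu/K)^2$. We have not optimized the constants, and we report no experiments.

**Computational overhead.** Our bounds count base steps. On a quadratic, keeping the $m$ stored vectors $H$-orthogonal makes each extrapolation cost $O(mp)$ once $Hd$ is known. For a generalized linear model, each extrapolation fits a model with $m$ features and requires no further product with $A$ once $Ad$ is known. We do not analyze inexact solutions of these small problems.

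**Conclusion.** Acceleration and insensitivity to small outliers require neither a fixed iteration matrix nor a quadratic objective. The first follows from symmetry on average, and the second from sufficient decrease and memory. Two cases remain outside our results: extrapolation that discards all its memory after a small fixed number of epochs, and global bounds for proximal coordinate sweeps with a nonsmooth penalty.

## A A determinant inequality for nested subspaces

Throughout this appendix, $f$ is differentiable and $G$-convex, and $B\succeq G$. For a subspace $V$ with basis matrix $U$, define
$$|u|_{M,V}=\min_{v\in V}\|u-v\|_M,\qquad \mathrm{vol}(V)=\frac{\det(U^\top BU)}{\det(U^\top GU)},\qquad \mathrm{vol}(\{0\})=1 .$$
The ratio does not depend on the basis. Appending a vector multiplies a Gram determinant by the squared distance of that vector to the previous span. Hence, for $v\notin V$,
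$$\frac{\mathrm{vol}(V+\mathrm{span}(v))}{\mathrm{vol}(V)}=\frac{|v|_{B,V}^2}{|v|_{G,V}^2}\ge1 .\tag{3}$$
In particular, $\mathrm{vol}$ is nondecreasing and at most $\det B/\det G$.

**Lemma 7.** *Let $V\subset V'$ and $R=\mathrm{vol}(V')/\mathrm{vol}(V)$. For every $u$,*
$$|u|_{B,V}^2\le(2R-1)\Big(|u|_{B,V'}^2+2\big(|u|_{G,V}^2-|u|_{G,V'}^2\big)\Big).$$

*Proof.* By (3) and monotonicity, $|v|_{B,V}^2\le R|v|_{G,V}^2$ for $v\in V'$. Pass to the quotient $\mathbb R^p/V$, equipped with its two Euclidean quotient norms. We may then assume that $V=\{0\}$, that $G\preceq B$, and that $\|v\|_B^2\le R\|v\|_G^2$ on $V'$.

Write $u=w+v$, where $v$ is the $B$-orthogonal projection of $u$ onto $V'$. Set $a=\|w\|_B=|u|_{B,V'}$. Let $b$ be the $G$-norm of the $G$-orthogonal projection of $u$ onto $V'$, so that $b^2=\|u\|_G^2-|u|_{G,V'}^2$. The claim is clear if $v=0$.

Otherwise, let $e=v/\|v\|_B$ and $\kappa=\|e\|_G^2\in[1/R,1]$. The operator $C=B^{-1}G$ is $B$-self-adjoint with spectrum in $(0,1]$, so
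$$\|Ce-\kappa e\|_B^2=\|Ce\|_B^2-\kappa^2\le\kappa-\kappa^2 .$$
Since $\langle w,e\rangle_B=0$,
$$\kappa\|v\|_B=\langle u,e\rangle_G-\langle w,Ce-\kappa e\rangle_B\le b\sqrt\kappa+a\sqrt{\kappa-\kappa^2}.$$
Therefore $\|v\|_B\le b\sqrt R+a\sqrt{R-1}$, and
$$\|u\|_B^2=a^2+\|v\|_B^2\le(2R-1)a^2+2Rb^2\le(2R-1)(a^2+2b^2).\qquad\square$$

Let $x_V$ be the minimizer of $f$ over $x^{(0)}+V$. Define
$$h_V(y)=f(y)-\tfrac12|y-x_V|_{G,V}^2,$$
$$\psi(V)=\max_y\Big\{f(x_V)-h_V(y)-\tfrac14|y-x_V|_{B,V}^2\Big\},\qquad \Phi(V)=\frac{\psi(V)}{\mathrm{vol}(V)^2}.$$
The quadratic form $\|\cdot\|_G^2-|\cdot|_{G,V}^2$ is positive semidefinite, so $h_V$ is convex. Adding $\frac12|\cdot|_{B,V}^2$ to this form makes it positive definite, so the maximum is attained. Since $h_V(x_V)=f(x_V)$, we have $\psi(V)\ge0$.

**Lemma 8.** *Let $V\subset V'$, $R=\mathrm{vol}(V')/\mathrm{vol}(V)$ and $D=f(x_V)-f(x_{V'})$. Then:*

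1. *$\psi(V')+D\le(2R-1)\psi(V)$.*
2. *If $D\ge\eta\psi(V)$ with $\eta\ge0$, then $\Phi(V')\le\Phi(V)/(1+\eta)$.*
3. *$f(x_V)-\min f\le(\det B/\det G)^2\,\Phi(V)$, and $\Phi(\{0\})\le2\Delta_0$.*

*Proof.* (1) Put $x=x_V$ and $c=2R-1\ge1$. Since $x_{V'}-x\in V'$,
$$\psi(V')+D=\max_u\Big\{h_V(x)-h_V(x+u)-\tfrac12\big(|u|_{G,V}^2-|u|_{G,V'}^2\big)-\tfrac14|u|_{B,V'}^2\Big\}.$$
By Lemma 7 and then convexity of $h_V$, the expression in braces is at most
$$h_V(x)-h_V(x+u)-\frac{|u|_{B,V}^2}{4c}\le c\Big(h_V(x)-h_V(x+u/c)-\tfrac14|u/c|_{B,V}^2\Big)\le c\,\psi(V).$$

(2) By (1), $\psi(V')\le(2R-1-\eta)\psi(V)$. Moreover $(2R-1-\eta)(1+\eta)\le R^2$, because the two factors sum to $2R$.

(3) Take $V'=\mathbb R^p$ in (1) and use $2R-1\le R^2$. This gives the first claim. For the second, let $x^*$ minimize $f$. For $V=\{0\}$, the expression defining $\psi$ is at most
$$\Delta_0-\tfrac12\|y-x^*\|_G^2+\tfrac14\|y-x^{(0)}\|_G^2\le\Delta_0+\tfrac12\|x^{(0)}-x^*\|_G^2\le2\Delta_0.\qquad\square$$

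It remains to decrease $f$ by a fixed fraction of $\psi(V)$. The next lemma shows that, until this happens, all gradients correlate with one short vector.

**Lemma 9.** *For each $V$, there is a vector $u$ with $\|u\|_B^2\le\psi(V)$ such that, whenever $\nabla f(x')$ is orthogonal to $V$ and to $x'-x_V$,*
$$\langle\nabla f(x'),u\rangle\ge\tfrac12\psi(V)-\big(f(x_V)-f(x')\big).$$

*Proof.* Write $x=x_V$, $h=h_V$ and $\psi=\psi(V)$. Let $\hat y$ attain the maximum defining $\psi$, and let $\delta=|\hat y-x|_{B,V}$. The function
$$t\mapsto h(x)-h(x+t(\hat y-x))-t^2\delta^2/4$$
is $(\delta^2/2)$-strongly concave, vanishes at $0$, and attains its maximum $\psi$ at $1$. Hence $\delta^2/4\le\psi$.

At $y=(x+\hat y)/2$, convexity gives $h(x)-h(y)\ge\psi/2+\delta^2/8$. Also $f(y)\le h(y)+\delta^2/8$, because $G\preceq B$. Thus $f(y)\le f(x)-\psi/2$.

Write $x-y=u+v$ with $v\in V$ and $\|u\|_B=\delta/2$. By orthogonality and convexity,
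$$\langle\nabla f(x'),u\rangle=\langle\nabla f(x'),x'-y\rangle\ge f(x')-f(y)\ge f(x')-f(x)+\psi/2.\qquad\square$$

## B Proofs of Theorem 1 and Propositions 2 to 6

In Sections B.1, B.4 and B.5, $B$ is obtained from $G$ by replacing each eigenvalue $\lambda$ with $\max(\lambda,s)$. Then $\det B/\det G=e^{\Lambda_G(s)}$, and the vector of Lemma 9 satisfies $\|u\|^2\le\psi(V)/s$.

### B.1 Proof of Theorem 1

Both algorithms commute with linear changes of variables. After substituting $x=P^{1/2}\tilde x$, we may assume that $P=I$; the new $G$ has the eigenvalues of the former $PG$. Now $f$ is $I$-smooth and $G\preceq B\preceq I$.

Consider a block of $K$ steps and condition on everything before it. Let $V$ be the subspace stored at its start. Denote the iterates of the block by $y_0=x_V,\dots,y_K$, their gradients by $g_i$, and the base steps by $d_i$. Let $z_i=\sum_{l<i}d_l$. In both algorithms,
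$$g_i\perp V+\mathrm{span}(y_i-y_0,z_i),\qquad f(y_{i+1})\le\min_tf(y_i-td_i),\tag{4}$$
and $y_K=x_{V'}$, where $V'\supset V$ is the subspace stored at the end of the block.

Let $\psi=\psi(V)$. We show that $f(y_0)-f(y_K)\ge\psi/4$ with probability at least $1/2$, by a stopped version of Nemirovski's orthogonality argument. We may assume $\psi>0$. Let $\tau\ge1$ be the first $i$ with $f(y_0)-f(y_i)\ge\psi/4$, and let $\tau=K$ if there is none. The event $\{i<\tau\}$ is determined before $d_i$ is drawn.

*Step 1: gradients are small before $\tau$.* Testing $y=y_0-\frac23g_0$ in the definition of $\psi$ gives $\psi\ge(\frac23-\frac29-\frac19)\|g_0\|^2=\frac13\|g_0\|^2$. A convex $I$-smooth function satisfies
$$\|g_0-g_i\|^2\le2\big(f(y_0)-f(y_i)-\langle g_i,y_0-y_i\rangle\big)$$
(Nesterov, 2004, Theorem 2.1.5). For $i<\tau$, the right side is at most $\psi/2$ by (4). Hence
$$\|g_i\|^2\le(\sqrt3+1/\sqrt2)^2\psi\le6\psi .$$

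*Step 2: the sum of the steps is short.* Let $q_i=\langle g_i,d_i\rangle^2/\|d_i\|^2$, with $q_i=0$ if $d_i=0$. Then $q_i\le\|g_i\|^2$. Smoothness and (4) give $q_i\le2(f(y_i)-f(y_{i+1}))$. Using the second bound for $i<\tau-1$ and the first for $i=\tau-1$, we get
$$\sum_{i<\tau}q_i\le\tfrac12\psi+6\psi=\tfrac{13}2\psi .$$
Let $\mathbb E_i$ denote expectation given the past before $d_i$. By Cauchy–Schwarz,
$$\|g_i\|^4=(\mathbb E_i\langle g_i,d_i\rangle)^2\le\mathbb E_iq_i\cdot\mathbb E_i\|d_i\|^2\le\nu\|g_i\|^2\,\mathbb E_iq_i .$$
Thus $\mathbb E_i\|d_i\|^2\le\nu\|g_i\|^2\le\nu^2\,\mathbb E_iq_i$. Moreover $\mathbb E_i\langle z_i,d_i\rangle=\langle z_i,g_i\rangle=0$ by (4). Therefore
$$\mathbb E\|z_\tau\|^2=\mathbb E\sum_{i<\tau}\|d_i\|^2\le\tfrac{13}2\nu^2\psi .$$

*Step 3: the sum of the steps drifts.* Let $u$ be given by Lemma 9. It depends only on $V$, and $\langle g_i,u\rangle\ge\psi/4$ for $i<\tau$. Hence
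$$\frac\psi4\,\mathbb E\tau\le\mathbb E\sum_{i<\tau}\langle g_i,u\rangle=\mathbb E\langle z_\tau,u\rangle\le\sqrt{\tfrac{13}2\nu^2\psi}\,\sqrt{\psi/s}.$$
So $\mathbb E\tau\le11\nu/\sqrt s\le K/2$. If the block fails to decrease $f$ by $\psi/4$, then $\tau=K$. By Markov's inequality, this has probability at most $1/2$.

*Step 4: conclusion.* Apply Lemma 8(2) with $\eta=1/4$ when the block succeeds, and with $\eta=0$ otherwise. This gives $\mathbb E\,\Phi(V')\le\frac9{10}\Phi(V)$. Iterating over the blocks and using Lemma 8(3) proves the theorem. $\square$

### B.2 Proof of Proposition 2

Let $g=\nabla f(x)$. Let $r^t$ be the value of $g-Hd$ before update number $t=0,\dots,p-1$, and let $j_t$ be the index drawn. Then $d=\sum_tr^t_{j_t}e_{j_t}$ and $\mathbb Er^t=(I-H/p)^tg$. Therefore
$$\mathbb Ed=Pg,\qquad P=\big(I-(I-H/p)^p\big)H^{-1}.$$
The eigenvalues of $H$ lie in $(0,p]$, where $0\le(1-\lambda/p)^p\le e^{-\lambda}\le1/(1+\lambda)$. Hence $(I+H)^{-1}\preceq P\preceq H^{-1}$. In particular, $f$ is $P^{-1}$-smooth.

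Set $\Sigma=\mathbb E\sum_t(r^t_{j_t})^2=\frac1p\mathbb E\sum_t\|r^t\|^2$. Update $t$ increases $2\langle g,d\rangle-\|d\|_H^2$ by $(r_{j_t}^t)^2$, so
$$\Sigma+\mathbb E\|d\|_H^2=2\|g\|_P^2 .$$
Decompose
$$d=\sum_t\big(r^t_{j_t}e_{j_t}-r^t/p\big)+\frac1p\sum_tr^t .$$
The first sum consists of martingale differences, so its second moment is at most $\Sigma$. The second also has second moment at most $\Sigma$, by convexity of the squared norm. Thus $\mathbb E\|d\|^2\le4\Sigma$, and
$$\mathbb E\|d\|_{P^{-1}}^2\le4\Sigma+\mathbb E\|d\|_H^2\le8\|g\|_P^2 .$$

Finally, apply Theorem 1 with $G=\alpha H$ and threshold $\alpha s/2$. This is allowed because $22\cdot8\sqrt2<250$. The eigenvalue of $PG$ associated with an eigenvalue $\lambda$ of $H$ is at least $\alpha\lambda/(1+\lambda)$. Since $s(1+\lambda)/(2\lambda)\le\max(1,s/\lambda)$, we get $\Lambda_{PG}(\alpha s/2)\le\Lambda_H(s)$. $\square$

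### B.3 Proof of Proposition 3

We use a tridiagonal instance, as in Nesterov (2004), with a prescribed spectral measure. Write
$$\Lambda=\sum_i\log(s/\lambda_i),\qquad m_0=\frac{\log(1/\varepsilon)+\Lambda}{24\sqrt s}.$$

*A polynomial estimate.* Let $\mu$ be the arcsine probability measure on $J=[s,2-s]$, and let $a=\sqrt{s(2-s)}$. Let $\omega_z$ be the harmonic measure of the complement of $J$, and $\Gamma$ its Green function with pole at infinity. We use the following classical facts (Ransford, 1995):

- $d\omega_0(\lambda)=(a/\lambda)\,d\mu(\lambda)$;
- $\cosh\Gamma(0)=1/(1-s)$, so that $\Gamma(0)\le2\sqrt s$;
- $\log|q(z)|\le m\Gamma(z)+\int\log|q|\,d\omega_z$ for every polynomial $q$ of degree at most $m$.

For $|z|=s/2$, Harnack's inequality in the disc of radius $s$ gives $\Gamma(z)\le3\Gamma(0)$ and $\omega_z\le3\omega_0$. By Jensen's inequality, every real polynomial $q$ of degree at most $m$ therefore satisfies
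$$|q(z)|^2\le3e^{12m\sqrt s}\int q^2\,d\omega_0\qquad(|z|=s/2).\tag{5}$$

*The instance.* Let $\mu_n$ be the uniform probability measure on the $n$ Chebyshev nodes of $J$. It agrees with $\mu$ on polynomials of degree less than $2n$. Choose $n\ge m_0$ so large that $|\int(a/\lambda)\,d\mu_n-1|\le\varepsilon$. Put $\ell_i=\prod_{j\ne i}\lambda_j/(\lambda_j-\lambda_i)$ and $w_i=|\ell_i|/\ell$, and define
$$\rho=a\mu_n+\sum_iw_i\lambda_i(\delta_{\lambda_i}+\delta_{2-\lambda_i}).$$
Then $\int\lambda^{-1}d\rho\le3$.

Let $H$ be the Jacobi matrix of $\rho$. It is tridiagonal with nonzero off-diagonal entries, and its eigenvalues are the atoms of $\rho$. The spectral measure of $e_1$ is proportional to $\rho$. The diagonal of $H$ equals $1$, because $\rho$ is symmetric about $1$. Take $f(x)=\frac12x^\top Hx-x_1$.

*Accurate points have long support.* Suppose that $x$ is supported on $\{1,\dots,m\}$ with $m<m_0$, and has suboptimality at most $\varepsilon\Delta_0$. Then $e_1-Hx=q(H)e_1$ for a polynomial $q$ with $\deg q\le m$ and $q(0)=1$, and
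$$\int q^2\lambda^{-1}d\rho\le\varepsilon\int\lambda^{-1}d\rho\le3\varepsilon .$$
Since $(q^2-1)/\lambda$ is a polynomial of degree less than $2n$, it follows that $\int q^2d\omega_0\le4\varepsilon$. By Cauchy–Schwarz, we also have $|\sum_i\ell_iq(\lambda_i)|\le\ell\sqrt{3\varepsilon}\le1/2$.

Hermite's interpolation formula at $0$ reads
$$1=\sum_i\ell_iq(\lambda_i)+\frac1{2\pi \mathrm i}\oint_{|z|=s/2}q(z)\prod_i\frac{-\lambda_i}{z-\lambda_i}\,\frac{dz}z .$$
On the contour, $\lambda_i/|z-\lambda_i|\le4\lambda_i/s\le\sqrt{\lambda_i/s}$. With (5), this yields
$$\tfrac14\le12\,\varepsilon\,e^{12m\sqrt s-\Lambda}.$$
Since $48\varepsilon\le\sqrt\varepsilon$, we obtain $12m\sqrt s\ge\Lambda+\frac12\log(1/\varepsilon)$. This contradicts $m<m_0$.

*The support grows slowly.* Let $m$ be the largest active index, with $m=0$ initially. Gradients at admissible points are supported on $\{1,\dots,m+1\}$. Each draw therefore increases $m$ by at most one, and does so with probability at most $1/p$. After at most $m_0/2$ epochs, $\mathbb Em\le m_0/2$. By Markov's inequality, $m<m_0$ with probability at least $1/2$. $\square$

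### B.4 Proof of Proposition 4

Lemma 9 with $x'=x_V$ gives $\|\nabla f(x_V)\|^2\ge s\psi(V)/4$. Each iteration thus decreases $f$ by at least $\gamma s\psi(V)/8$. Lemma 8(2) and 8(3) give the bound.

(1) A sweep with total step $d$ decreases $f$ by at least $\frac12\|d\|^2$. Let $y^j$ be the point at which coordinate $j$ is updated, so that $d_j=\nabla_jf(y^j)$. Convexity and $H$-smoothness give $\|\nabla f(x)-\nabla f(y^j)\|_{H^{-1}}\le\|x-y^j\|_H$. Since $\|e_j\|_H=1$,
$$|\nabla_jf(x)-d_j|\le\|x-y^j\|_H\le\sqrt{\|H\|}\,\|d\| .$$
Hence $\|\nabla f(x)\|\le(1+\sqrt{p\|H\|})\|d\|$.

(2) In the quadratic case, $\nabla f(x)=(I+L)d$, which gives the stated $\gamma$. The sweep is an affine map. By induction, the iterate of Algorithm 1 is therefore an affine combination $x^{(k)}=\sum_{i=1}^{k+1}c_i\hat x^{(i-1)}$. For these coefficients,
$$\sum_ic_i(\hat x^{(i)}-\hat x^{(i-1)})=-d,$$
where $d$ is the step at $x^{(k)}$. Finally, $\|d\|^2\le2\Delta_k$. $\square$

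### B.5 Proof of Proposition 5

Let $g_k=\nabla f(x^{(k)})$ and $V_k=\mathrm{span}(g_0,\dots,g_{k-1})$. The $g_k$ are mutually orthogonal. Call step $k$ *bad* if $|g_k|_{H,V_k}^2>2S\|g_k\|^2$, and *good* otherwise.

Let $H_S$ be obtained from $H$ by replacing each eigenvalue $\lambda$ with $\min(\lambda,S)$. Apply (3) to the pair $(H,H_S)$ in place of $(B,G)$. Each bad step at least doubles the corresponding volume ratio. So there are at most $\log_2(\det H/\det H_S)$ bad steps, which is the first term of the bound.

At a good step, some $v\in V_k$ satisfies $\|g_k+v\|_H^2\le2S\|g_k\|^2$, while $\langle g_k,g_k+v\rangle=\|g_k\|^2$. By smoothness, the step decreases $f$ by at least $\|g_k\|^2/(4S)$.

Split the run into consecutive phases. A phase starting at $V$ ends with the first step after which $f$ has decreased by at least $\psi/4$, where $\psi=\psi(V)$. If $\psi=0$, then $x_V$ is already optimal by Lemma 8(3). Otherwise, consider any $n$ good steps of the phase, excluding its last step. Their gradients satisfy $\sum\|g_k\|^2\le S\psi$. Lemma 9 and orthogonality give
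$$n\psi/4\le\Big\langle\sum g_k,u\Big\rangle\le\sqrt{S\psi}\,\sqrt{\psi/s}.$$
A phase thus contains at most $1+4\sqrt{S/s}$ good steps.

By Lemma 8(2), each phase multiplies $\Phi$ by at most $4/5\le e^{-1/5}$. By Lemma 8(3), $\lceil5\log(2/\varepsilon)+10\Lambda_G(s)\rceil$ phases suffice. $\square$

### B.6 Proof of Proposition 6

Let $M=I-H$. The function $f$ is the Moreau envelope of $F$ in the metric $M$, and the minimum defining $f(x)$ is attained at $T(x)$. Hence $f$ is $M$-smooth and $\nabla f(x)=M(x-T(x))$. Assumption A holds with $P=M^{-1}$ and $\nu=1$.

Since $F$ is $H$-convex, its conjugate $F^*$ is $H^{-1}$-smooth. Thus $f^*=F^*+\frac12\|\cdot\|_{M^{-1}}^2$ is $(H^{-1}+M^{-1})$-smooth. Equivalently, $f$ is $G$-convex with
$$G=(H^{-1}+M^{-1})^{-1}=MH,$$
so that $PG=H$. The claim follows from Theorem 1, together with $F(T(x))\le f(x)\le F(x)$ and $\min f=\min F$. $\square$
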